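# Alpha Tests When Thousands of Managers Can Game Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

A manager without skill can reproduce a skilled track record by accepting a small chance of a total loss. Tests based on t-statistics are then invalid, and tests that are valid fund by fund have little power unless cumulative alphas are very large. We show that a large cross-section resolves this dilemma. We assume that losses are bounded, that failures are reported, and that unskilled managers coordinate only in groups of known maximal size. Their strategies are otherwise arbitrary. Our procedure controls the false discovery proportion in finite samples. Suppose the record length $T$ is fixed, the number of funds $N$ grows, and groups are small relative to $N$. Then the procedure makes asymptotically as many discoveries as any valid procedure can, for every population with finite means and at all but one level. The lowest attainable level is the reciprocal of the best gain-loss ratio from long-only trading in a randomly drawn fund. If returns are in fact i.i.d. over time and light-tailed, and $(\log N)^6=o(T)$, the procedure certifies any sufficiently long Benjamini-Hochberg list at almost its nominal level. An asymptotic version allows pervasive latent factors when alphas are constant and local to zero.

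Key words: Alpha Testing, False Discovery Rate, Performance Manipulation, Hedge Funds, Gain-Loss Ratio, Latent Factors

## 1 Introduction

Investors want to know which of thousands of funds have skill. Barras et al. (2010) and Giglio et al. (2018) treat this as a multiple testing problem. The latter paper removes latent factors, computes a t-statistic for each alpha, and applies the procedure of Benjamini and Hochberg (1995), hereafter B-H. This guards against luck as long as the t-statistics of unskilled funds are approximately normal.

Managers, however, choose the distribution of their own returns. Selling insurance against rare events produces an excellent record until the event occurs (Lo (2001), Goetzmann et al. (2007)). Foster and Young (2010) show that an unskilled manager can copy a skilled one exactly, except on an event in which the fund is wiped out. If the skilled manager earns 50 basis points a month for ten years, the copy survives with probability 0.55. No valid 5% test of that fund can have power above about 9%, however large its t-statistic. One seems forced to choose between procedures that can be fooled and procedures that find almost nothing.

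We show that the choice disappears when there are many funds. A gamble that is hidden in one record shows up in the population, because some of the managers who take it lose. We run the same long-only trading rule on every fund and select the funds on which it gains. The total lost on the other funds bounds the number of false discoveries.

Our results assume that losses are bounded, that failures are reported, and that at most $m$ unskilled managers share a gamble, where $m$ is known.

First, the procedure controls the false discovery proportion in finite samples against all dynamic strategies (Theorem 1). It needs no stationarity, symmetry, or finite variances.

Second, we determine how much can be discovered (Theorem 2). This is our main result. Fix the record length $T$, let $N\to\infty$ with $m=o(N)$, and take any population of records with finite means. The largest attainable number of discoveries is the value of a portfolio problem with a gain-loss constraint, and one procedure attains it for all populations. A positive fraction of funds can be discovered at level $\tau$ if the best gain-loss ratio exceeds $1/\tau$, and cannot if it is below $1/\tau$.

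Third, the protection is essentially free when nobody games. Suppose returns are i.i.d. over time and sub-Gaussian, and $(\log N)^6=o(T)$. Then the ordinary B-H list, if it is not too short, is certified at almost its nominal level (Theorem 3). For Brownian populations with alphas independent of volatilities in a suitable scale, we find the exact worst-case number of false discoveries above any t-statistic cutoff. At positive cutoffs it is *smaller* than the number B-H charges, unless all alphas are zero (Theorem 4).

Finally, we treat an unobserved benchmark (Theorem 5). Factors are then pervasive, and alphas are constant and local to zero. Bounds on the residual covariance and on the norm of the residual matrix replace bounded losses and independence, and the guarantee becomes asymptotic.

The closest work is Foster and Young (2012) and Foster et al. (2011), who build gaming-proof tests from compounded and leveraged returns. Wang and Ramdas (2022) and Xu et al. (2025) turn such wealth statistics, called e-values, into false discovery control under arbitrary dependence. Proposition 1 shows that fund-by-fund tests combined by B-H inherit the power limit described above, as do all procedures valid under arbitrary dependence. Vovk and Wang (2020) use products of independent e-values to bound true discoveries simultaneously over all lists, in the sense of Goeman and Solari (2011). Theorem 1 is a variant of that idea. To our knowledge, the frontier, its attainability, and the comparison with B-H are new. Related recent work studies compound e-values (Ignatiadis et al. (2024)), robust fund selection (Zhao et al. (2026)), and inference on winners under hidden risk-taking (Qu et al. (2026)).

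We borrow several other ideas. Counting losers to estimate false winners is the principle of Barber and Candès (2015), who require symmetric null statistics. Genovese and Wasserman (2004) and Chi (2008) bound the null component of a mixture by the observed distribution. The gain-loss ratio is due to Bernardo and Ledoit (2000), and our duality parallels the shortfall hedging of Föllmer and Leukert (2000). The proofs use the coloring device of Janson (2004), stochastic rounding as in Xu and Ramdas (2023), hedging on a realized-variance clock (Bick (1995)), and the monotone envelopes of constrained replication (Broadie et al. (1998)).

Section 2 develops the procedure and Section 3 concludes. The appendix contains the formal statements and proofs. We report no simulations or empirical results.

## 2 Methodology

### 2.1 Model Setup

Let $y_{it}$ be the benchmark-adjusted return of fund $i\le N$ at date $t\le T$, and call $y_i=(y_{i1},\dots,y_{iT})$ its *record*. We take records as observed until Section 2.6. Let $\mathcal F_t$ be the information available at $t$, including all returns to date. A fund is *unskilled* if its strategy satisfies

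$$\mathbb H_0^i:\quad \mathbb E(y_{it}\mid\mathcal F_{t-1})\le0\quad\text{for all }t. \tag{1}$$

The set $\mathcal H_0$ of unskilled funds is $\mathcal F_0$-measurable. All other funds are called skilled, including those whose alpha is positive only at some dates. With constant alphas, (1) is the hypothesis $\alpha_i\le0$ of Giglio et al. (2018).

An unskilled manager may change leverage, sell options, react to competitors, and close the fund, after which returns are zero. We require only $y_{it}\ge-1$ and limited coordination (Assumption 1). Any known lower bound on returns can be rescaled to $-1$.

For a list $D$ of funds, let $\mathrm{FDP}=|D\cap\mathcal H_0|/\max(|D|,1)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$. The t-statistic is $z_i=\sqrt T\,\bar y_i/\{T^{-1}\sum_t(y_{it}-\bar y_i)^2\}^{1/2}$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

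### 2.2 Issues with Classical Alpha Tests

Consider an honest fund with i.i.d. returns of mean at most $\alpha$, where $\alpha>0$. Its *mimic* tosses a coin at each date. With probability $1/(1+\alpha)$ it delivers a draw from the honest distribution. Otherwise it returns $-1$ and closes. The mimic is unskilled, yet with probability $(1+\alpha)^{-T}$ it produces an honest-looking record.

If all funds mimic a manager with a high t-statistic, B-H selects the survivors and its FDP is one. Replacing normal p-values by valid ones restores control but destroys power (Proposition 1).

Mimics also change the role of selective reporting. Giglio et al. (2018) view the absence of poor funds from a database as helpful, much like screening them out. But if failed mimics are deleted and replaced by new attempts, the database has exactly the honest distribution although no manager has skill. Reported failures are therefore indispensable.

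### 2.3 Controlling False Discoveries

A *bet* is a sequence of bounded nonnegative measurable functions $h_t(y_1,\dots,y_{t-1})$, which give the position held in a fund at each date. Its running gain is $G_t=\sum_{s\le t}h_sy_s$, and its *gain* is $G=G_T$. The bet has *loss limit* $L\ge1$ if $h_t\le L+G_{t-1}$ on $[-1,\infty)^T$ for all $t$. This ensures $G_t\ge-L$.

On an unskilled fund $\mathbb EG^+\le\mathbb EG^-$, where $G^\pm=\max(\pm G,0)$. Suppose we select each fund with probability $G^+\wedge1$. The expected number of false discoveries is then at most the expected total loss, and the total loss is observable.

To let the data choose the bet, fix in advance a countable *menu*. Entry $k$ consists of a bet with gain $G^k$ and loss limit $L_k$, a number $\theta_k\in(0,1/L_k)$, and a weight $\pi_k>0$, with $\sum_k\pi_k\le1$.

**Algorithm 1 (Gain-loss procedure).** Choose $\tau,\delta\in(0,1)$.

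S1. Draw independent uniforms $\xi_i$ on $(0,1)$. Set $D_k=\{i:\xi_i\le G^k(y_i)\}$ and

$$\widehat V_k=\frac{m\log\{1/(\delta\pi_k)\}-\sum_{i=1}^N\log\{1-\theta_kG^k(y_i)^-\}}{\log(1+\theta_k)}. \tag{2}$$

S2. For any list $D$, set $\widehat S(D)=\max_k(|D\cap D_k|-\widehat V_k)^+$. Call $D$ *certified* if $\widehat S(D)\ge(1-\tau)|D|$.

S3. Among entries with $\widehat V_k\le\tau|D_k|$, take one that maximizes $|D_k|-\widehat V_k$. Report any list $\widehat D\supseteq D_k$ of size $\min\{N,\lfloor(|D_k|-\widehat V_k)/(1-\tau)\rfloor\}$. If no entry qualifies, report the empty list.

Only finitely many entries can have $\widehat V_k\le N$, so the maxima exist. The list $\widehat D$ is a longest certified list. For small $\theta_k$, the bound (2) is approximately the total loss $\sum_iG^k(y_i)^-$ plus an allowance for gambles that happened not to fail.

### 2.4 The Frontier of Discovery

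Let $P$ be the population distribution of records. Call a finite measure $Q$ *unskilled* if $\int G\,dQ\le0$ for every bet. Equivalently, after normalization, each return has nonpositive mean given the earlier ones. The data cannot exclude that any unskilled $Q\le P$ is the contribution of the unskilled managers. Hence a rule that selects record $y$ with probability $\phi(y)$ may make as many as

$$V_P(\phi)=\max\Big\{\int\phi\,dQ:\ Q\le P,\ Q\text{ unskilled}\Big\} \tag{3}$$

false discoveries per fund. We write $V_P(A)$ when $\phi=1_A$. Optimizing over bets, define

$$\Gamma_\tau(P)=\sup\{\mathbb E_P(G\wedge1):\ \mathbb E_PG^-<\tau\,\mathbb E_P(G^+\wedge1)\},\qquad \tau_*(P)=\inf_{\mathbb E_PG^+>0}\frac{\mathbb E_PG^-}{\mathbb E_PG^+}, \tag{4}$$

with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Scaling a bet down shows that $\Gamma_\tau>0$ exactly when $\tau>\tau_*$.

Theorem 2 shows that, for $\tau\neq\tau_*$, the number of true discoveries that can be guaranteed is asymptotically $N\Gamma_\tau$.

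For example, let $T=1$. Suppose a fraction $b$ of funds lose everything and the rest earn $\alpha$. Then $\tau_*=b/\{\alpha(1-b)\}$. Each observed failure accounts for $1/\alpha$ surviving mimics.

### 2.5 The Cost of Robustness

In Theorem 3 the bet replicates a digital option that pays one when the t-statistic exceeds $c$. The option costs about $\bar\Phi(c)$. When records have no large jumps, replication succeeds and no fund loses more than this premium. The total loss is then at most about $N\bar\Phi(c)$, which is the B-H estimate of false discoveries.

Replication can require heavy leverage, so a fund that blows up can lose far more than the premium. That excess loss is added to (2). The procedure thus charges for departures from normality to the extent that they occur.

Other bets do better. Theorem 4 shows that in a Brownian population the charge for $c\geq0$ falls to at most $\mathbb E(e^{-a^2/2})\,N\bar\Phi(c)$, where $a$ is a fund's expected t-statistic. Funds with very negative alphas are discounted without a separate screening step.

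### 2.6 Dealing with Latent Factors

Now suppose each of the $T$ periods contains $n$ observations of raw excess returns

$$r_s=\alpha+\beta f_s+u_s. \tag{5}$$

The $K$ factors $f_s$ are latent and include their risk premia. In period $t$, write $R_t=\alpha1_n'+\beta F_t+U_t$. Let $\mathbb M=I_N-1_N1_N'/N$. We apply the latent-factor estimator of Giglio et al. (2018) to each period separately.

**Algorithm 2 (Latent factors).**

S1. In each period, let $\widehat\beta$ span the $K$ leading left singular vectors of the time-demeaned returns, and let $\bar r$ be the average return. Set $\widehat\lambda=(\widehat\beta'\mathbb M\widehat\beta)^{-1}\widehat\beta'\mathbb M\bar r$ and $\widehat y_{it}=\sqrt n\,(\bar r-\widehat\beta\widehat\lambda)_i$.

S2. Number the bets of the universal menu (Appendix A.1) as $k=1,2,\dots$. Let $C_k\ge1$ bound the positions of bet $k$ and their Lipschitz constants. Run Algorithm 1 on the records $\widehat y_i$, replacing (2) by

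$$\widehat V_k=\sum_iG^k(\widehat y_i)^-+kC_kN(1/n+1/N)^{1/4}.$$

## 3 Conclusion

A record that proves little in isolation can be strong evidence when thousands of other records show few failed imitations. The gain-loss problem (4) measures that evidence.

The method needs truthful returns, reported failures, and gambles that are not shared by much of the industry. It does not detect a common exposure to a crash that has not yet happened, and Proposition 1 shows that no method can protect against one at small cost. Theorem 2 holds for each fixed population and gives no rate of convergence. Rates, and the design of menus for data sets of realistic size, remain open.

## References

Barber, R. F. and E. J. Candès (2015). Controlling the false discovery rate via knockoffs. *Annals of Statistics 43*.

Barras, L., O. Scaillet, and R. Wermers (2010). False discoveries in mutual fund performance. *Journal of Finance 65*.

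Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate. *Journal of the Royal Statistical Society B 57*.

Bernardo, A. E. and O. Ledoit (2000). Gain, loss, and asset pricing. *Journal of Political Economy 108*.

Bick, A. (1995). Quadratic-variation-based dynamic strategies. *Management Science 41*.

Broadie, M., J. Cvitanić, and H. M. Soner (1998). Optimal replication of contingent claims under portfolio constraints. *Review of Financial Studies 11*.

Chi, Z. (2008). FDR control for multiple hypothesis testing on composite nulls. arXiv:0807.4879.

Föllmer, H. and P. Leukert (2000). Efficient hedging: Cost versus shortfall risk. *Finance and Stochastics 4*.

Foster, D. P., R. Stine, and H. P. Young (2011). A Markov test for alpha. Oxford Economics Discussion Paper 568.

Foster, D. P. and H. P. Young (2010). Gaming performance fees by portfolio managers. *Quarterly Journal of Economics 125*.

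Foster, D. P. and H. P. Young (2012). A strategy-proof test of portfolio returns. *Quantitative Finance 12*.

Genovese, C. and L. Wasserman (2004). A stochastic process approach to false discovery control. *Annals of Statistics 32*.

Giglio, S., Y. Liao, and D. Xiu (2018). Thousands of alpha tests. Working paper. Revised version in *Review of Financial Studies 34* (2021).

Goeman, J. J. and A. Solari (2011). Multiple testing for exploratory research. *Statistical Science 26*.

Goetzmann, W., J. Ingersoll, M. Spiegel, and I. Welch (2007). Portfolio performance manipulation and manipulation-proof performance measures. *Review of Financial Studies 20*.

Ignatiadis, N., R. Wang, and A. Ramdas (2024). Asymptotic and compound e-values. arXiv:2409.19812.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures and Algorithms 24*.

Lo, A. W. (2001). Risk management for hedge funds. *Financial Analysts Journal 57*.

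Qu, B., E. B. Barrios, E.-G. Siew, and H. C. Lee (2026). Inference on winners with hidden risk-taking. arXiv:2612.03263.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika 73*.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics 8*.

Vovk, V. and R. Wang (2020). True and false discoveries with independent e-values. arXiv:2003.00593.

Wang, R. and A. Ramdas (2022). False discovery rate control with e-values. *Journal of the Royal Statistical Society B 84*.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT 12*.

Xu, Z. and A. Ramdas (2023). More powerful multiple testing under dependence via randomization. Preprint.

Xu, Z., A. Solari, L. Fischer, R. de Heide, A. Ramdas, and J. Goeman (2025). Bringing closure to false discovery rate control. arXiv:2509.02517.

Zhao, P., Q. Sun, and L. Feng (2026). Optimal radial weighting for robust mutual fund selection. arXiv:2611.11762.

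# Appendix

## A Finite-Sample and Asymptotic Theory

We use $\|\cdot\|$ for Euclidean and operator norms, $\psi_K$ for the $K$th largest singular value, and $C$ for a generic constant.

### A.1 Technical Assumptions

**Assumption 1.** *(i) $y_{it}\ge-1$ for all $i$ and $t$. (ii) For each $t$, there is an $\mathcal F_{t-1}$-measurable partition of $\mathcal H_0$ into $m$ possibly empty sets, within each of which the $y_{it}$ are independent given $\mathcal F_{t-1}$.*

Condition (ii) holds if unskilled managers form conditionally independent coalitions of size at most $m$: put the members of each coalition in different sets. The coalitions may be unknown and may change over time.

The next assumption replaces Assumption 1 in Theorem 5.

**Assumption 2.** *In (5), $T$ and $K$ are fixed, $K$ is known, and $N,n\to\infty$. Loadings and factors are nonrandom, and $\alpha$ is determined at date zero.*

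*(i) $\|\beta\|^2\le CN$ and $\psi_K(\beta'\mathbb M\beta)\ge N/C$. In each period, the factors have bounded sample mean, and their sample covariance has eigenvalues in $[1/C,C]$.*

*(ii) $\|\alpha\|+\|\beta'\mathbb M\alpha\|=O_P(\sqrt{N/n})$.*

*(iii) The $u_s$ are martingale differences whose conditional covariance matrices have norm at most $C$, and $\|U_t\|=O_P(\sqrt N)$.*

Condition (ii) holds if the $\sqrt n\,\alpha_i$ are i.i.d. with bounded second moment. Condition (iii) permits losses of order $\sqrt n$ with probability of order $1/n$, which are enough to invalidate the t-test.

**The universal menu.** For each $t$, fix a countable set of nonnegative, compactly supported Lipschitz functions on $\mathbb R^{t-1}$ that is uniformly dense among the nonnegative continuous functions of compact support. For $t=1$, use the nonnegative rationals. Take all bets formed from these functions. A bet with positions at most $M\ge1$ has loss limit $TM$. Pair each bet with every admissible rational $\theta$, and assign positive weights that do not depend on $N$.

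If $P$ has finite first moments, these gains are $L^1(P)$-dense among all gains. Indeed, $\mathbb E_P|G-G'|\le\sum_t\mathbb E_P(|h_t-h_t'||y_t|)$, and each term is an $L^1$ distance under a finite Borel measure on $\mathbb R^{t-1}$.

### A.2 Main Theoretical Results

**Theorem 1 (Validity).** *Under Assumption 1, for any menu and all $N$ and $T$,*

$$\mathbb P\big(|D\setminus\mathcal H_0|\ge\widehat S(D)\text{ for all lists }D\big)\ge1-\delta.$$

*Hence any certified list, however chosen, has $\mathbb P(\mathrm{FDP}>\tau)\le\delta$ and $\mathrm{FDR}\le\tau+\delta$.*

An *i.i.d. economy with population $P$* is one in which funds independently draw one of two strategies and then a record, and records have marginal law $P$. All such economies generate data with law $P^{\otimes N}$.

**Theorem 2 (The frontier).** *Fix $T$, $\tau\in(0,1)$, and a law $P$ on $[-1,\infty)^T$ with finite first moments. Put $d_\tau=\min\{1,\Gamma_\tau(P)/(1-\tau)\}$, and let $N\to\infty$.*

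*(i) Suppose the records lie in $[-1,\infty)^T$ and their empirical distribution converges weakly to $P$ in probability. If $m\log(e/\delta)=o(N)$, Algorithm 1 with the universal menu satisfies*

$$|\widehat D|\ge Nd_\tau-o_P(N),\qquad \widehat S(\widehat D)\ge N\Gamma_\tau(P)-o_P(N).$$

*For every Borel set $A$ with $P(\partial A)=0$, it also satisfies*

$$\widehat S(\{i:y_i\in A\})\ge N\{P(A)-V_P(A)\}-o_P(N).$$

*(ii) Suppose $\tau\ne\tau_*(P)$. Let $\mathcal D_N$ be any procedure, possibly randomized, such that $\mathbb P(\mathrm{FDP}>\tau+\epsilon)\to0$ for every $\epsilon>0$ in every i.i.d. economy with population $P$. Then*

$$\limsup_N\ \mathbb E|\mathcal D_N|/N\le d_\tau.$$

*Moreover, in one such economy, $\liminf_N\mathbb E|\mathcal D_N\setminus\mathcal H_0|/N\le\Gamma_\tau(P)$.*

The competitor in (ii) may know $P$ and needs to be valid only for independent funds. When $\delta\to0$, Algorithm 1 belongs to this class. Part (ii) also covers procedures with $\limsup\mathrm{FDR}\le\tau$ for which $|\mathcal D_N|/N$ converges in probability to a constant.

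**Theorem 3 (Certifying the B-H list).** *Fix $0<\tau'<\tau<1/2$. Let $N\to\infty$ with $(\log N)^6=o(T)$ and $\delta\ge1/N$. Suppose each fund has returns $y_{it}\ge-1$ that are i.i.d. over time, with*

$$\sigma_i^2:=\mathbb Ey_{it}^2\ge\sigma^2>0,\qquad \mathbb E\exp\{y_{it}^2/(C\sigma_i^2)\}\le2.$$

*Here $\sigma$ is unknown and may depend on $N$. Let $D_{\rm BH}$ be the B-H list at level $\tau'$ based on the p-values $\bar\Phi(z_i)$. There are an explicit menu depending only on $(N,T,\tau,\tau')$ and a constant $C_0(\tau,\tau')$ such that, with probability tending to one, $D_{\rm BH}$ is certified at level $\tau$ whenever*

$$|D_{\rm BH}|\ge C_0\,m\log N\Big(1+\frac{\log N}{\sigma\sqrt T}\Big). \tag{A.1}$$

The distributional conditions concern power only. By Theorem 1, the certificate is valid under Assumption 1 whether or not they hold. Skill may be rare or common.

For the next result, draw $(a,\sigma)$ from a compactly supported law on $\mathbb R\times(0,\infty)$. Given $(a,\sigma)$, let $B$ be a Brownian motion on $[0,1]$ with drift $a$ and unit variance, and put $\Delta_tB=B_{t/T}-B_{(t-1)/T}$. Let $P_T$ be the law of the record

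$$y_t=\exp\{\sigma\Delta_tB-\sigma^2/(2T)\}-1,\qquad\text{or alternatively}\qquad y_t=\sigma\Delta_tB.$$

Define $\ell(w)=\mathbb Ee^{aw-a^2/2}$ and $\zeta(w)=\inf_{x\le w}\ell(x)$. As $T\to\infty$, the t-statistic $z$ converges in probability to $B_1$, which has density $\ell\varphi$.

**Theorem 4 (Brownian populations).** *For every $c\in\mathbb R$,*

$$\limsup_{T\to\infty}V_{P_T}(\{z>c\})\le\int_c^\infty\zeta(w)\varphi(w)\,dw.$$

*If $a$ and $\sigma$ are independent, the limit exists and equality holds.*

Consequently, under Theorem 2(i) or Theorem 5 and for large fixed $T$, the list $\{z_i>c\}$ is certified with probability tending to one if $\int_c^\infty\zeta\varphi<\tau\int_c^\infty\ell\varphi$. In the same limit, B-H requires $\bar\Phi(c)\le\tau\int_c^\infty\ell\varphi$. For $c\ge0$ our requirement is strictly weaker unless $a\equiv0$, because $\zeta\le\ell(0)=\mathbb Ee^{-a^2/2}$ on $[0,\infty)$.

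**Theorem 5 (Latent factors).** *Under Assumption 2, Algorithm 2 has the following properties.*

*(i) With probability tending to one, every list $D$ contains at least $\widehat S(D)$ funds with $\alpha_i>0$.*

*(ii) Let $y_{it}$ be $\sqrt n$ times the intercept in the infeasible period-$t$ regression of fund $i$ on the true factors. If the empirical distribution of these records converges weakly in probability to a law $P$ on $\mathbb R^T$, the conclusions of Theorem 2(i) hold.*

We do not claim a converse under Assumption 2, which restricts alphas to be constant.

### A.3 Limits of Other Approaches

**Proposition 1.** *Consider independent funds with returns $y_{it}\ge-1$ that are i.i.d. over time with means at most $\alpha>0$. Suppose $s$ of the means are positive, and put $\rho=(1+\alpha)^T$. In this economy, the probability of making any discovery is at most:*

*(i) $\tau\rho$, for B-H at level $\tau$ applied to single-fund p-values that are valid for all unskilled strategies with returns at least $-1$;*

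*(ii) $\delta\rho^{\lceil s/m\rceil}$, for any procedure with $\mathbb P(\mathrm{FDP}>\tau)\le\delta$ whenever Assumption 1 holds;*

*(iii) $\tau\rho^{\lceil s/m\rceil}$, for any procedure with $\mathrm{FDR}\le\tau$ whenever Assumption 1 holds.*

Taking $m=N$ in (iii) covers all procedures valid under arbitrary dependence.

Part (ii) shows that (A.1) is nearly necessary when $\sigma\sqrt T\le1$ and $\delta=1/N$. Give $s$ funds an alpha equal to a large multiple of $\sigma\sqrt{\log N/T}$, so that B-H finds them. Nonvanishing power then requires $s$ to be at least of order $m\sqrt{\log N}/(\sigma\sqrt T)$. This is within a factor of order $(\log N)^{3/2}$ of (A.1).

## B Technical Proofs

### B.1 Proof of Theorem 1

Fix an entry $k$ and suppress its index. Put $W_{it}=1+\theta G_t(y_i)>0$. Then $W_{it}=W_{i,t-1}(1+w_{it}y_{it})$, where $w_{it}=\theta h_t/W_{i,t-1}$ is $\mathcal F_{t-1}$-measurable. The loss limit gives $0\le w_{it}<1$.

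Let $I_1,\dots,I_m$ be the partition at date $t$. Hölder's inequality, conditional independence, and (1) give

$$\mathbb E\Big[\prod_{i\in\mathcal H_0}(1+w_{it}y_{it})^{1/m}\,\Big|\,\mathcal F_{t-1}\Big]\le\prod_{l=1}^m\Big\{\prod_{i\in I_l}\mathbb E(1+w_{it}y_{it}\mid\mathcal F_{t-1})\Big\}^{1/m}\le1.$$

Writing $G(i)=G(y_i)$ and iterating, we obtain $\mathbb E\prod_{i\in\mathcal H_0}\{1+\theta G(i)\}^{1/m}\le1$.

Let $\widetilde G(i)=1\{\xi_i\le G(i)\}-G(i)^-$. Given $\mathcal F_T$, these variables are independent with means $G(i)\wedge1\le G(i)$. By Jensen's inequality, the same bound holds with $\widetilde G$ in place of $G$. Markov's inequality now shows that, with probability at least $1-\delta\pi$,

$$|D_k\cap\mathcal H_0|\log(1+\theta)+\sum_{i\in\mathcal H_0}\log\{1-\theta G(i)^-\}=\sum_{i\in\mathcal H_0}\log\{1+\theta\widetilde G(i)\}\le m\log\frac1{\delta\pi}.$$

Extending the sum on the left to all funds only lowers it, so $|D_k\cap\mathcal H_0|\le\widehat V_k$. Take a union bound over $k$, and use $|D\setminus\mathcal H_0|\ge|D\cap D_k|-|D_k\cap\mathcal H_0|$. Q.E.D.

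### B.2 Proof of Theorem 2

**Lemma 1.** *Let $P$ be a law on $\mathbb R^T$ with finite first moments, and let $0\le\phi\le1$ be measurable. The maximum in (3) is attained, and*

$$V_P(\phi)=\inf_G\mathbb E_P(\phi-G)^+=\mathbb E_P\phi-\sup_G\mathbb E_P(G\wedge\phi).$$

*Proof.* The set of densities $\{Z:0\le Z\le1\}$ is convex and weak-star compact in $L^\infty(P)$. The gains form a convex cone in $L^1(P)$. The function $\mathbb E_P\{Z(\phi-G)\}$ is affine and continuous in each argument. By Sion (1958), the maximum over $Z$ and the infimum over $G$ can therefore be interchanged.

For fixed $Z$, the infimum is $\mathbb E_P(Z\phi)$ if $Z\,dP$ is unskilled, and is $-\infty$ otherwise. For fixed $G$, the maximum is $\mathbb E_P(\phi-G)^+$. Finally, $(\phi-G)^+=\phi-G\wedge\phi$. Q.E.D.

**Part (i).** Fix a menu entry. Its gain is continuous and bounded below by $-L>-1/\theta$. Weak convergence, together with the law of large numbers for the $\xi_i$, gives

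$$\frac{|D_k\cap\{i:y_i\in A\}|}N\xrightarrow{P}\mathbb E_P\{1_A(G^+\wedge1)\},\qquad \frac{\widehat V_k}N\xrightarrow{P}\frac{-\mathbb E_P\log(1-\theta G^-)}{\log(1+\theta)}.$$

The second limit tends to $\mathbb E_PG^-$ as $\theta\downarrow0$. Since $1_A(G^+\wedge1)-G^-=G\wedge1_A$, the claim for $A$ follows from Lemma 1 and the density of the menu.

The objective and both sides of the strict constraint in (4) are continuous in $L^1(P)$. If $\Gamma_\tau>0$, then for each $\epsilon>0$ some fixed entry therefore satisfies

$$\widehat V_k\le\tau|D_k|\quad\text{and}\quad|D_k|-\widehat V_k\ge N(\Gamma_\tau-\epsilon)$$

with probability tending to one. Step S3 gives the claims for $\widehat D$. If $\Gamma_\tau=0$, they are trivial.

**Part (ii).** *Step 1. A least favorable economy.* Under $P^{\otimes N}$, define

$$\phi_N(y)=\frac1N\sum_i\mathbb P(i\in\mathcal D_N\mid y_i=y).$$

Pass to a subsequence along which $\mathbb E_P\phi_N=\mathbb E|\mathcal D_N|/N$ tends to its upper limit and $\phi_N$ converges weak-star to some $\phi$. Let $Q$ attain $V_P(\phi)$, and let $q$ be its mass.

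Let each fund independently be marked with probability $q$. Marked funds draw their records from $Q/q$, and the others from $(P-Q)/(1-q)$. Let the filtration be generated by marks and returns. This is an i.i.d. economy with population $P$, and its marked funds are unskilled.

The expected number of marked discoveries is $N\int\phi_N\,dQ=N\{V_P(\phi)+o(1)\}$. Either version of the validity requirement gives $\mathbb E|\mathcal D_N\cap\mathcal H_0|\le\tau\,\mathbb E|\mathcal D_N|+o(N)$. Hence $V_P(\phi)\le\tau\mathbb E_P\phi$. By Lemma 1,

$$\gamma:=\mathbb E_P\phi-V_P(\phi)=\sup_G\mathbb E_P(G\wedge\phi)\ge(1-\tau)\mathbb E_P\phi. \tag{B.1}$$

Along the subsequence, expected true discoveries are at most $N\gamma+o(N)$. Both claims follow once we show $\gamma\le\Gamma_\tau$. We may assume $\gamma>0$.

*Step 2. From a selection rule to a bet.* For $0\le\chi\le1$ and $\tau_1\in(0,1)$,

$$\mathbb E_P(G\wedge\chi)>(1-\tau_1)\mathbb E_P\chi\quad\Longrightarrow\quad\mathbb E_PG^-<\tau_1\mathbb E_P(G^+\wedge1). \tag{B.2}$$

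To see this, substitute $G\wedge\chi=G^+\wedge\chi-G^-$ on the left and use $\chi\ge G^+\wedge\chi$.

By (B.1) and (B.2), $\tau_*<\tau_1$ for every $\tau_1\in(\tau,1)$. Since $\tau\ne\tau_*$, it follows that $\tau_*<\tau$. Thus some gain $G^\circ$ satisfies the constraint in (4). With $\chi^\circ=(G^\circ)^+\wedge1$, that constraint reads $\mathbb E_P(G^\circ\wedge\chi^\circ)>(1-\tau)\mathbb E_P\chi^\circ$.

Choose gains $G^{(j)}$ with $\mathbb E_P(G^{(j)}\wedge\phi)\to\gamma$. For $\epsilon\in(0,1)$, put

$$G=(1-\epsilon)G^{(j)}+\epsilon G^\circ,\qquad\chi=(1-\epsilon)\phi+\epsilon\chi^\circ.$$

The minimum is concave, so the premise of (B.2) holds with $\tau_1=\tau$ for all large $j$. Therefore

$$\Gamma_\tau\ge\mathbb E_P(G\wedge1)\ge\mathbb E_P(G\wedge\chi)\ge(1-\epsilon)\mathbb E_P(G^{(j)}\wedge\phi).$$

Let $j\to\infty$ and then $\epsilon\to0$. Q.E.D.

### B.3 Proof of Theorem 3

Take $N$ large throughout. Put $\epsilon=(\tau-\tau')/9$ and $b=\bar\Phi^{-1}(\epsilon)$. Fix $\kappa>0$ with $e^{9b\sqrt\kappa+6\kappa}\le1+2\epsilon$, and set $\eta=\kappa/\log N$. The menu is indexed by $(j,L)\in\{1,\dots,N\}^2$, with $\theta=\epsilon/L$ and weight $N^{-2}$.

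**Step 1. The option.** Let $p=\tau'j/N$ and $c=\bar\Phi^{-1}(p)\in(0,2\sqrt{\log N}]$. For $0\le v\le1+\eta$, define

$$g(x,v)=\Phi\Big(\frac{x-c+3b\sqrt\eta}{\sqrt{1+2\eta-v}}\Big)+\epsilon p,\qquad g_0=g(0,0).$$

Then $g_v=-g_{xx}/2$ and $g_x>0$. We claim that

$$g_0\le(1+3\epsilon)p<1,\qquad|\partial_x^lg|\le\Lambda^lg\quad(l=1,\dots,4), \tag{B.3}$$

where $\Lambda=C(\tau,\tau')\log N$.

Both claims use $\varphi(w)\le(1+w^+)\bar\Phi(w)$. With $d=3b\sqrt\eta+\eta c$, this inequality gives $g_0-\epsilon p\le\bar\Phi(c-d)\le pe^{d(c+1)}$. Since $d(c+1)\le9b\sqrt\kappa+6\kappa$, the first claim follows.

For the second, let $w$ be the argument of $\Phi$ in $g$. Then $|\partial_x^lg|\le C\eta^{-l/2}(1+|w|)^{l-1}\varphi(w)$. If $|w|\le2\sqrt{\log N}$, use $\varphi(w)\le(1+|w|)\Phi(w)$. Otherwise, use $(1+|w|)^3\varphi(w)\le\epsilon\tau'/N\le\epsilon p$.

**Step 2. The bet.** Hold nothing during the first $T_0=\lceil\sqrt T\rceil$ dates, and set $\widehat\sigma^2=T_0^{-1}\sum_{t\le T_0}y_t^2$. For $t>T_0$, put

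$$x_t=\frac{y_t}{\widehat\sigma\sqrt T},\qquad X_t=\sum_{T_0<s\le t}x_s,\qquad v_t=\sum_{T_0<s\le t}x_s^2.$$

With $W_t=g_0+G_t$, hold the position

$$h_t=\frac{W_{t-1}}{\widehat\sigma\sqrt T}\,\frac{g_x}{g}(X_{t-1},v_{t-1}).$$

Stop permanently before date $t$ if $G_{t-1}\ge1$. Also stop if $\widehat\sigma=0$, $W_{t-1}\le0$, $v_{t-1}>1+\eta$, or the position would exceed $L+G_{t-1}$. This defines a bet with loss limit $L$.

**Step 3. Pathwise replication.** Call a record *regular* if

$$\widehat\sigma\ge\sigma/2,\qquad|v_T-1|\le\eta,\qquad\Lambda^3\sum_t|x_t|^3\le\epsilon.$$

Take $L=\lceil1+4\Lambda/(\sigma\sqrt T)\rceil$. On a regular record $\Lambda|x_t|\le1/2$, so $W_t$ stays positive and $G_t\ge-g_0$. While the bet is active, $W_{t-1}\le2$ and $h_t\le4\Lambda/(\sigma\sqrt T)\le L+G_{t-1}$. Thus it can stop early only by reaching $G_{t-1}\ge1$.

For $u$ between $0$ and $x_t$, let $f(u)=g(X_{t-1}+u,v_{t-1}+u^2)$. The equation $g_v=-g_{xx}/2$ gives

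$$f'=g_x-ug_{xx},\qquad f''=-2ug_{xxx}+u^2g_{xxxx}.$$

By (B.3), $|f'|\le\frac32\Lambda f$, so $f(u)\le e^{3/4}f(x_t)$. Also $|f''|\le\frac52\Lambda^3|u|f$. Since $\frac5{12}e^{3/4}<1$, Taylor's formula yields

$$f(0)+f'(0)x_t\ge f(x_t)(1-\Lambda^3|x_t|^3).$$

Divide by $f(0)$ and multiply over $t$. If the bet never stops, we obtain $W_T\ge(1-\epsilon)g(X_T,v_T)$. If in addition $X_T\ge c-b\sqrt\eta$, then $g(X_T,v_T)\ge\Phi(2b/\sqrt3)\ge1-\epsilon$. Hence every regular record satisfies

$$G\ge-g_0,\qquad\text{and}\qquad G\wedge1\ge(1-\epsilon)^2-g_0\ \text{ if }X_T\ge c-b\sqrt\eta. \tag{B.4}$$

**Step 4. All records are regular.** The following bounds are uniform in $i$. The growth condition gives $\sqrt{\log N/T_0}=o(1/\log N)$. By Bernstein's inequality and a union bound, each of $\widehat\sigma_i^2/\sigma_i^2$, $T^{-1}\sum_ty_{it}^2/\sigma_i^2$, and $v_{iT}$ equals $1+o_P(1/\log N)$.

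With probability tending to one, $|y_{it}|/\sigma_i\le C\sqrt{\log(NT)}$ for all $i,t$. Hoeffding's inequality for the truncated variables then gives $T^{-1}\sum_t|y_{it}/\sigma_i|^3=O_P(1)$. So $\Lambda^3\sum_t|x_{it}|^3=O_P\{(\log N)^3/\sqrt T\}=o_P(1)$. Thus all records are regular with probability tending to one.

Sub-Gaussian concentration also gives

$$\sum_{t\le T_0}y_{it}=\frac{T_0}T\sum_{t\le T}y_{it}+O_P(\sigma_i\sqrt{T_0\log N}).$$

Since $\sum_ty_{it}/(\sum_ty_{it}^2)^{1/2}=z_i/\sqrt{1+z_i^2/T}$, it follows that

$$X_{iT}=\frac{z_i}{\sqrt{1+z_i^2/T}}\{1+o_P(1/\log N)\}+o_P(1/\log N).$$

With probability tending to one, therefore, $z_i\ge c$ implies $X_{iT}\ge c-b\sqrt\eta$, simultaneously for all $i$ and $j$.

**Step 5. Certification.** Work on these events. Use the entry $k=(j,L)$ with $j=|D_{\rm BH}|$ and $L$ as in Step 3. For large $C_0$, (A.1) implies $j\ge6Lm\log N/\epsilon^2$, and in particular $L\le N$. Every member of $D_{\rm BH}$ has $z_i\ge c$. By (B.3) and (B.4),

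$$\sum_{i\in D_{\rm BH}}\{G(y_i)^+\wedge1\}-\sum_iG(y_i)^-\ge(1-\epsilon)^2j-Ng_0\ge(1-\tau'-4\epsilon)j.$$

Given the returns, $|D_{\rm BH}\cap D_k|$ falls short of the first sum by more than $\epsilon j$ with probability at most $e^{-2\epsilon^2j}=o(1)$.

Finally, $\theta G(y_i)^-\le\epsilon$ and $\sum_iG(y_i)^-\le Ng_0\le j$. Hence

$$\widehat V_k\le\frac{1+\epsilon}{1-\epsilon}\sum_iG(y_i)^-+\frac{6Lm\log N}\epsilon\le\sum_iG(y_i)^-+4\epsilon j.$$

Together these give $\widehat S(D_{\rm BH})\ge(1-\tau'-9\epsilon)j=(1-\tau)j$. Q.E.D.

### B.4 Proof of Theorem 4

Let $\mathbb P^0$ be Wiener measure. The law of $B$ has density $\ell(B_1)$ with respect to $\mathbb P^0$. This density is square integrable because $a$ is bounded.

**Step 1. A continuous-time bet.** Fix a bounded interval $I$, a point $w<\inf I$, and $\epsilon\in(0,1/2)$. Put $q(x)=\Phi\{(w-x)/\sqrt\epsilon\}$ and

$$\Psi=1_I(B_{1-\epsilon})\Big\{1-\frac{1\{B_1\le w\}}{q(B_{1-\epsilon})}\Big\}.$$

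This variable is bounded. By Itô's formula, $\Psi=\int_{1-\epsilon}^1H_s\,dB_s$, where

$$H_s=\frac{1_I(B_{1-\epsilon})}{q(B_{1-\epsilon})\sqrt{1-s}}\,\varphi\Big(\frac{w-B_s}{\sqrt{1-s}}\Big)\ge0.$$

Its expected shortfall satisfies

$$\mathbb E\{1_I(B_1)-\Psi\}^+\le\mathbb P(B_1\in I,B_{1-\epsilon}\notin I)+\mathbb E^0\big[1_I(B_{1-\epsilon})\,\mathbb E^0\{\ell(B_1)\mid B_{1-\epsilon},B_1\le w\}\big].$$

Under $\mathbb P^0$, given $B_{1-\epsilon}=x>w$ and $B_1\le w$, the variable $w-B_1$ is stochastically smaller than $\sqrt\epsilon\,|\mathcal N(0,1)|$. The function $\log\ell$ is Lipschitz. The right side therefore tends to $\ell(w)\int_I\varphi$ as $\epsilon\to0$.

**Step 2. Discretization.** Approximate $H$ in $L^2(\mathbb P^0\times ds)$ by nonnegative step processes on a grid $1-\epsilon=s_0<\dots<s_J=1$. Their values $H^j$ can be taken to be bounded continuous functions of $B$ at finitely many times up to $s_j$. By the Itô isometry and the Cauchy-Schwarz inequality, the integrals $\sum_jH^j(B)(B_{s_{j+1}}-B_{s_j})$ approximate $\Psi$ in $L^1(\mathbb P)$.

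Let $\widehat\sigma^2=2\sum_{t\le T/2}y_t^2$, clipped to a compact interval of $(0,\infty)$ containing the support of $\sigma^2$. Put $\widehat B_s=\widehat\sigma^{-1}\sum_{t\le sT}y_t$. In both specifications, $\widehat B_s\to B_s$ in probability, and $\widehat B_s$ is bounded in $L^2$.

Holding $H^j(\widehat B)/\widehat\sigma$ at dates $s_jT<t\le s_{j+1}T$ is a bet. Its gain converges in $L^1$ to the corresponding integral. Lemma 1 and Step 1 now give

$$\limsup_TV_{P_T}(\{z\in I\})\le\zeta(\inf I)\int_I\varphi.$$

The set function $V_{P_T}$ is subadditive and bounded by $P_T$. Partition $(c,M]$ into intervals, let the mesh tend to zero, and let $M\to\infty$. Since $\zeta$ is continuous, the upper bound follows.

**Step 3. Equality.** If $a$ and $\sigma$ are independent, $(\sigma,B)$ has density $\ell(B_1)$ with respect to the product of the law of $\sigma$ and $\mathbb P^0$. Let $Q$ have density $\zeta(B_1)\le\ell(B_1)$.

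Under the product law, condition on $\sigma$ and on all increments except $\Delta_tB$. Then $y_t$ is an increasing function of $\Delta_tB$ with mean zero, while $\zeta(B_1)$ is nonincreasing in it. Their covariance is nonpositive, so $\int h_ty_t\,dQ\le0$ for every bet.

Thus the law of the record under $Q$ is unskilled and dominated by $P_T$. Its mass on $\{z>c\}$ tends to $\int_c^\infty\zeta\varphi$. Q.E.D.

### B.5 Proof of Theorem 5

Put $\epsilon_N=(1/n+1/N)^{1/2}$.

**Step 1. Estimated records.** We show that

$$\frac1N\sum_i\|y_i\|^2=O_P(1),\qquad\frac1N\sum_i\|\widehat y_i-y_i\|^2=O_P(\epsilon_N^2). \tag{B.5}$$

Fix a period and suppress its index. Bars on matrices denote time-demeaning, and $\bar f$ is the factor mean. Normalize the factors so that $\bar F\bar F'=nI$.

The infeasible intercepts are $e=Rw=\alpha+Uw$, where $w=(1_n-\bar F'\bar f)/n$ and $\|w\|^2=O(1/n)$. Assumption 2 and the orthogonality of martingale differences give

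$$\|e\|+\|\beta'\mathbb Me\|=O_P(\sqrt{N/n}).$$

This proves the first half of (B.5).

We use the following form of Wedin (1972). If $M$ has rank $K$ and $\|E\|\le\psi_K(M)/2$, the leading $K$-dimensional right singular subspaces of $M$ and $M+E$ have orthonormal bases within $C\|E\|/\psi_K(M)$ of each other.

Apply this to $\bar R=\beta\bar F+\bar U$. It gives a matrix $\widehat F$ whose rows span the leading right singular subspace, with $\widehat F\widehat F'=nI$, $\widehat F1_n=0$, and $\|\widehat F-\bar F\|=O_P(1)$.

The estimated alphas depend on $\widehat\beta$ only through its span, so take $\widehat\beta=R\widehat F'/n$. Then

$$\widehat\beta-\beta=\beta\bar F(\widehat F-\bar F)'/n+\bar U\widehat F'/n$$

has norm $O_P(\sqrt{N/n})$. So does $\bar r-\widehat\beta\bar f$, and hence $\widehat\lambda-\bar f=O_P(n^{-1/2})$.

We can therefore write $\widehat\alpha:=\bar r-\widehat\beta\widehat\lambda=R\widehat w$, where $\widehat w=(1_n-\widehat F'\widehat\lambda)/n$ satisfies $1_n'\widehat w=1$ and $\|\widehat w-w\|=O_P(1/n)$. Thus

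$$\widehat\alpha-e=\beta F\widehat w+U(\widehat w-w).$$

The normal equations $\widehat\beta'\mathbb M\widehat\alpha=0$ imply

$$\widehat\beta'\mathbb M\beta\,F\widehat w=-\widehat\beta'\mathbb M\{e+U(\widehat w-w)\}=O_P(\sqrt{N/n}+N/n).$$

Since $\|(\widehat\beta'\mathbb M\beta)^{-1}\|=O_P(1/N)$, we obtain $\sqrt n\,\|\widehat\alpha-e\|=O_P(1+\sqrt{N/n})$. This proves (B.5).

**Step 2. Validity.** We have $|G^k(\widehat y)-G^k(y)|\le TC_k(1+\|y\|)\|\widehat y-y\|$. By (B.5) and the Cauchy-Schwarz inequality,

$$\sup_kC_k^{-1}\sum_i|G^k(\widehat y_i)-G^k(y_i)|=O_P(N\epsilon_N).$$

Let $\mathcal H_0=\{i:\alpha_i\le0\}$. Since positions are nonnegative,

$$\sum_{i\in\mathcal H_0}G^k(y_i)\le M_k:=\sqrt n\sum_t\sum_{i\in\mathcal H_0}h_t^k(y_i)(U_tw_t)_i.$$

The weights $w_t$ are nonrandom, so $M_k$ is a sum of martingale differences, and $\mathbb EM_k^2\le CC_k^2N$. The rounding error

$$M_k'=|D_k\cap\mathcal H_0|-\sum_{i\in\mathcal H_0}\{G^k(\widehat y_i)^+\wedge1\}$$

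has second moment at most $N$. Since $\sum_kk^{-2}<\infty$, Chebyshev's inequality gives $\sup_k(|M_k|+|M_k'|)/(kC_k)=O_P(\sqrt N)$. Using $G^+=G+G^-$, we obtain, uniformly in $k$,

$$|D_k\cap\mathcal H_0|\le\sum_iG^k(\widehat y_i)^-+kC_k\,O_P(N\epsilon_N).$$

The allowance in Algorithm 2 is $kC_kN\epsilon_N^{1/2}$, which proves (i).

**Step 3. Power.** By (B.5), the empirical distribution of the $\widehat y_i$ also converges to $P$, and its second moment is $O_P(1)$. Hence $P$ has finite second moments, and empirical averages of continuous functions of linear growth converge in probability. For fixed $k$, it follows that $\widehat V_k/N\to\mathbb E_P(G^k)^-$ in probability. The proof of Theorem 2(i) now applies. Q.E.D.

### B.6 Proof of Proposition 1

We use the mimic of Section 2.2, which is due to Foster and Young (2010).

(i) The law of a fund's mimic dominates $1/\rho$ times the law of the fund. A valid p-value therefore satisfies $\mathbb P(p_i\le x)\le\rho x$. So the $\rho p_i$ are independent and stochastically no smaller than uniform. For such variables, the inequality of Simes (1986) says that B-H at level $\tau\rho<1$ rejects anything with probability at most $\tau\rho$. This is the same event as a rejection by B-H on the $p_i$ at level $\tau$. If $\tau\rho\ge1$, there is nothing to prove.

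(ii) and (iii). Replace the $s$ skilled funds by mimics, arranged in $\lceil s/m\rceil$ coalitions of size at most $m$. Let the members of each coalition share their coin tosses. Assumption 1 holds and every fund is unskilled. The probability of any discovery is therefore at most $\delta$ in case (ii), and at most $\tau$ in case (iii).

With probability $\rho^{-\lceil s/m\rceil}$ no coalition fails. Conditional on that event, the data have their original law, which gives both bounds. Q.E.D.
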